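\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Converse passivity and small-gain theorems for copies of a linear time-varying system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much robustness against passive environments can be lost when a system is duplicated. Consider a causal linear time-varying system whose feedback loop with any bounded passive environment has $\Ltwo$-gain at most $\gamma\geq3$, with exogenous inputs at both summing junctions. Then $N$ copies of the system in a common such environment have gain at most $\gamma^{C\min\{N,\log\gamma\}}$, and the exponent is optimal up to the universal constant $C$. It follows that the system becomes strictly passive when its output is multiplied by a suitable nonincreasing weight $w\leq1$, with a margin $\gamma^{-C\log\gamma}$ that is optimal in the same sense. If there is only one exogenous input, and the gain is measured at the system output, no such bound exists: for every $N$ there is a system for which $N$ copies have uniformly bounded gain and $N+1$ copies do not. The two-input results have small-gain counterparts.
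\end{abstract}

\section{Introduction}

A controlled robot is commonly required to remain stable in contact with {\it every} passive environment. Suppose that a robot passes this test, with a closed-loop gain of at most $\gamma$. What can be said about two such robots, or $N$ of them, handling the same passive object? If the robot is strictly passive the answer is immediate, since passivity inequalities can be added. The question is therefore closely tied to the {\it converse} of the passivity theorem, and we answer it for linear time-varying systems.

For linear time-invariant systems the converse is due to Colgate and Hogan \cite{CH} in the scalar case, to Khong and van der Schaft \cite{KS} for multivariable systems in nonlinear environments, and to Khong and Kao \cite{KK} for time-invariant environments and general integral quadratic constraints. Stramigioli \cite{Str} gave an energy extraction argument for state space systems. Cyrus and Lessard \cite{CL} obtained a converse for arbitrary relations, but their worst-case environment need not be causal. On the small-gain side, Shamma \cite{Sha} showed that for time-varying systems with fading memory the relevant quantity is an {\it asymptotic} gain, and Freeman \cite{Fre} characterized nonlinear robust stability by a conditional gain.

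Our starting point is \cite{KS}, where the converse is stated for sums $G+\Delta$ of a linear time-invariant and a linear passive map. Every causal linear $\Sigma$ of finite gain is such a sum, with $G=-\|\Sigma\|I$. In this generality the necessity statements of \cite[Theorems 3.2 and 3.4]{KS} do not hold; see Example~\ref{ex}. (The time-invariant case is not affected.) The reason is that a passive environment has to satisfy an energy inequality {\it at every time}. It can profit from a lack of passivity only if it can afford the energy that must be supplied first. Several copies of a system can lend this energy to each other, and so be less robust than one.

We show that the loss can be determined sharply. For the loop with two exogenous inputs, the largest possible gain of $N$ copies, given gain at most $\gamma$ for one, is
\[
\gamma^{\Theta(\min\{N,\,\log\gamma\})}
\]
for large $\gamma$, with universal constants (Theorem~\ref{thm:copies}). No assumption is made on the memory, the state dimension or the number of ports. Letting $N\to\infty$ gives a converse passivity theorem for all causal linear systems of finite gain, in which the supply rate carries a nonincreasing weight (Theorem~\ref{thm:weight}). It also shows that the S-procedure, which is lossless under time-invariance \cite{MT}, here loses a quasi-polynomial factor. For the loop with one exogenous input, which \cite{KS} singles out for applications, uniform stability of $N$ copies is a strictly stronger requirement for each successive $N$ (Theorem~\ref{thm:hier}). Under a nondegeneracy assumption, a bound for all $N$ is equivalent to weighted output strict passivity (Theorem~\ref{thm:all}).

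Several ingredients are borrowed. The qualitative part of Theorem~\ref{thm:weight} is in the spirit of \cite{Sha}, and decreasing weights are a classical device in sufficient conditions \cite{DV}. Our test environments are energy tanks; cf.\ \cite{Str}. That passing to many copies closes a duality gap is known for the structured singular value, see \cite{BGH} and its references, and the gap for one copy is then unbounded \cite{Tre}. A similar idea underlies complete passivity in thermodynamics \cite{PW}. Finally, we use random linear combinations as in the approximate S-procedure of \cite{NRT}. There the loss depends on the number of constraints, which are convex. We face a continuum of indefinite constraints, and the main task is to exploit their ordering in time. To our knowledge, the dependence on $N$ has not been studied before for causal passive environments.

Section 2 fixes the setting and Section 3 contains the two main estimates. The passivity theorems are proved in Section 4, and the small-gain version in Section 5.

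\section{Preliminaries}

Signals are real and vector-valued on $[0,\infty)$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $\Ltwo$, $P_t$ for truncation at time $t$, with $P_\infty=I$, and $\Ltwoe$ for the extended space. Intervals have the form $J=[s,t)$ with $t\leq\infty$, and $\Ltwo(J)$ consists of the signals vanishing outside $J$. The letters $c,C$ denote positive universal constants, which may change from line to line.

A map $K:\Ltwoe\to\Ltwoe$ with $K(0)=0$ is {\it causal} if $P_tKP_t=P_tK$ for all $t$, and {\it bounded} if it maps $\Ltwo$ into $\Ltwo$. It is {\it passive} if $\ip{P_tu}{K(u)}\geq0$ for all $u$ and finite $t$. It is {\it output strictly passive}, or {\it strictly passive}, if this quantity dominates a fixed positive multiple of $\|P_tK(u)\|^2$, or of $\|P_tu\|^2+\|P_tK(u)\|^2$, respectively.

An {\it environment} is any bounded causal map. A {\it plant} is a causal {\it linear} map $\Sigma$ with finite $\Ltwo$-gain $\|\Sigma\|$ and as many outputs as inputs. On an $N$-tuple of inputs $U=(u^1,\dots,u^N)$ it acts by $\Sigma U=(\Sigma u^1,\dots,\Sigma u^N)$. The loop formed by $N$ copies of $\Sigma$ and an environment $K$, which may couple the copies, is
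\begin{equation}\label{eq:loop}
u_1=e_1-y_2,\qquad u_2=e_2+y_1,\qquad y_1=\Sigma u_1,\qquad y_2=K(u_2).
\end{equation}

\begin{defn}
$\gamma_N(\Sigma)$ is the least $\gamma$ such that
\[
\|P_T(u_1,u_2)\|\leq\gamma\|P_T(e_1,e_2)\|
\]
for all passive environments $K$, all solutions of \eqref{eq:loop} in $\Ltwoe$ with $N$ copies, and all $T<\infty$. Likewise, $\gamma_N^\circ(\Sigma)$ is the least $\gamma$ such that $\|P_Ty_1\|\leq\gamma\|P_Te_1\|$ for all such solutions with $e_2=0$. The value is $\infty$ if there is no such $\gamma$.
\end{defn}

The hypotheses studied in \cite{KS} are $\gamma_1<\infty$ and $\gamma_1^\circ<\infty$. Both sequences are nondecreasing in $N$, and $\gamma_N^\circ\leq\gamma_N$. Taking $K=0$ shows that $\|\Sigma\|\leq\gamma_1$.

All lower bounds on $\gamma_N$ and $\gamma_N^\circ$ below use a single spring behind a time-varying transmission $b\in\Ltwoe$:
\begin{equation}\label{eq:spring}
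K_b:\qquad \dot x=b^Tu_2,\quad x(0)=0,\qquad y_2=bx,\qquad x(t)\in\Real.
\end{equation}
This system is linear and passive, since $\ip{P_tu_2}{y_2}=x(t)^2/2$, and its gain is at most $\|b\|^2$ if $b\in\Ltwo$. It can reproduce any pair of signals that does not exhaust its energy. Indeed, let $x(h)=\sqrt{2E}$, and let $u_2,y_2$ be prescribed for $t\geq h$ with $E+\int_h^tu_2^Ty_2>0$. Put
\begin{equation}\label{eq:interp}
r(t)=\Big(2E+2\int_h^tu_2^Ty_2\Big)^{1/2},\qquad b(t)=y_2(t)/r(t),\qquad t\geq h.
\end{equation}
Then $\dot r=b^Tu_2$, so that $x=r$ and the output is $y_2$.

For a tuple $U\in\Ltwo$ define the {\it supplied energy} and its {\it peak} by
\[
W_t(U)=\ip{P_tU}{\Sigma U},\qquad W=W_\infty,\qquad p(U)=\max_{0\leq t\leq\infty}W_t(U)\geq0 .
\]
These are continuous in $U$ and homogeneous of degree two. Causality gives $W_t(U)=W(P_tU)$, whence $p(P_tU)\leq p(U)$. If $U$ vanishes after $s$ and $V$ vanishes before $s$, then
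\begin{equation}\label{eq:concat}
W_t(U+V)=W(U)+\ip{\Sigma U}{P_tV}+W_t(V),\qquad t\geq s.
\end{equation}
Let $\epsilon_N(\Sigma)$ be the infimum of $p(U)/\|U\|^2$ over nonzero $N$-tuples.

\begin{lemma}\label{lem:gain}
For every plant, with the convention $1/0=\infty$,
\[
(3\epsilon_N)^{-1/2}\leq\gamma_N\leq(2+\|\Sigma\|)^2/\epsilon_N .
\]
\end{lemma}

\begin{proof}
Let $U$ vanish on some $[0,h)$, $h>0$, and let $E>p(U)$. On $[0,h)$ take $b$ constant with $|b|^2=1/h$, and put $e_2=\sqrt{2E}\,b$, $e_1=bx$. Then $x(t)=\sqrt{2E}\,t/h$. For $t\geq h$ put $e_1=e_2=0$ and apply \eqref{eq:interp} to $u_2=\Sigma U$, $y_2=-U$. This gives $b\in\Ltwo$ and a solution of \eqref{eq:loop} with $u_1=U$ and $\|(e_1,e_2)\|^2=8E/3$. Such $U$ are dense, and the first inequality follows.

For the second, let $\epsilon_N>0$, $M=\|\Sigma\|$ and $e=(e_1,e_2)$, and take all norms over $[0,T]$. Passivity of $K$ gives $\ip{P_t(e_2+y_1)}{e_1-u_1}\geq0$ for $t\leq T$. Hence
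\[
\epsilon_N\|u_1\|^2\leq p(P_Tu_1)\leq\|e\|^2+(1+M)\|e\|\|u_1\| .
\]
Since $\epsilon_N\leq M$, we get $\|u_1\|\leq(2+M)\|e\|/\epsilon_N$, whether or not $\|u_1\|\geq\|e\|$. Now use $\|(u_1,u_2)\|\leq(1+M)\|u_1\|+\|e\|$.
\end{proof}

A {\it weight} is a nonincreasing function $w:(0,\infty)\to[0,\infty)$. Up to null sets, the weights $w\leq1$ are the functions $w(t)=\mu((t,\infty])$ with $\mu$ a probability measure on $[0,\infty]$. For integrable $\phi$ we have
\begin{equation}\label{eq:fubini}
\int_0^\infty w\phi=\int\Big(\int_0^t\phi\Big)d\mu(t).
\end{equation}
Thus weights are the S-procedure multipliers for the family of constraints $\ip{P_tu_2}{y_2}\geq0$.

\begin{lemma}\label{lem:sep}
Consider a convex cone of pairs $(a,\phi)$, with $a\in\Real$ and $\phi$ integrable, on which $a\leq\max_{t\leq\infty}\int_0^t\phi$. There is a weight $w\leq1$ such that $a\leq\int_0^\infty w\phi$ on the whole cone.
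\end{lemma}

\begin{proof}
The functions $t\mapsto\int_0^t\phi-a$ form a convex cone in $C[0,\infty]$ that is disjoint from the open cone of strictly negative functions. By the Hahn--Banach and Riesz theorems, they all have nonnegative integral against some probability measure. Apply \eqref{eq:fubini}.
\end{proof}

\section{A substitute for the lossless S-procedure}

The following comparison of one copy with many takes the place of the S-procedure lossless theorem.

\begin{prop}\label{prop:main}
Let $\Sigma$ be a plant with $\|\Sigma\|\leq1$ and $\epsilon_1(\Sigma)\geq\epsilon$, where $0<\epsilon\leq1/3$. Then
\[
\epsilon_N(\Sigma)\geq\epsilon^{\,C\min\{N,\,\log(1/\epsilon)\}}\qquad\text{for all }N.
\]
\end{prop}

The idea is that energy extracted from one copy can be reinvested, so that profits on successive intervals multiply. Since the total profit is bounded, time splits into a few intervals on which there is almost no profit. On these, $N$ copies can be compared with one by randomization. The interaction between different intervals is again controlled by the profit that it would allow.

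Until the end of the proof, fix $\Sigma,\epsilon,N$ as in the proposition and put
\[
\ell=\log(1/\epsilon),\qquad L=\min\{N,\ell\},\qquad D=800L,\qquad\delta=1/(2D).
\]
Lower case signals belong to a single copy. Call an interval $J$ {\it tame} if $W(v)\geq-\delta p(v)$ for all $v\in\Ltwo(J)$. In that case also $W_t(v)\geq-\delta p(v)$ for all $t$.

Given $E>0$ and $z\in\Ltwo$, call $v$ {\it admissible} for $(E,z)$ if its {\it level}
\[
E-\ip{z}{P_tv}-W_t(v)
\]
is nonnegative for all $t$. In view of \eqref{eq:concat}, $E$ represents the energy in the environment and $z$ the response to earlier inputs. Let $R(J)\geq1$ be the infimum over $z$ of the supremum of the final levels of those $v\in\Ltwo(J)$ that are admissible for $(1,z)$. By scaling, from any $(E,z)$ one can exceed every final level smaller than $R(J)E$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(a)] For disjoint intervals $J_1,\dots,J_k$ we have $\prod_iR(J_i)\leq1+1/\epsilon$.
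\item[(b)] If $0\neq v\in\Ltwo(J)$ and $W(v)\leq-\lambda p(v)$ with $0<\lambda\leq1$, then $R(J)\geq1+\lambda/3$.
\item[(c)] There is a partition of $[0,\infty)$ into at most $CL\ell$ tame intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from $u=0$ and visit the intervals in chronological order. On each, add to $u$ an input that is admissible for $(1-W(u),\Sigma u)$. By \eqref{eq:concat} we obtain $u$ with $p(u)\leq1$ and with $1-W(u)$ above any prescribed number smaller than the product. But $|W(u)|\leq\|u\|^2\leq1/\epsilon$.

(b) Scale $v$ so that $p(v)=1/3$, and fix $z$. The levels of $v$ and $-v$ for $(1,z)$ are continuous in $t$ and have average $1-W_t(v)\geq2/3$. If both inputs are admissible, one ends at a level of at least $1+\lambda/3$. Otherwise, at the first time that one level vanishes the other is at least $4/3$. Truncate the corresponding input at that time.

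(c) By (a) and (b), there are at most $\log(1+1/\epsilon)/\log(1+\delta/3)\leq CL\ell$ disjoint intervals that are not tame. Put $t_0=0$ and, while $t_k<\infty$, let $t_{k+1}=\sup\{t\geq t_k:[t_k,t)\text{ is tame}\}$. By continuity of $W+\delta p$, the interval $[t_k,t_{k+1})$ is tame. For the same reason, if $[t_k,t)$ is not tame then neither is $[s,t)$ for some $s>t_k$. So $t_{k+1}=t_k$ would produce infinitely many disjoint intervals that are not tame. Hence the $t_k$ increase strictly. None of $[t_0,t_2),[t_2,t_4),\dots$ is tame, so the sequence reaches $\infty$ within $CL\ell$ steps.
\end{proof}

\begin{lemma}\label{lem:harvest}
Let $J$ be tame, and let $v\in\Ltwo(J)$ satisfy $p(v)\leq1$ and $|\ip{z}{v}|\geq A$. For every $E>0$, some input in $\Ltwo(J)$ is admissible for $(E,z)$ and has final level at least $A\sqrt{E/8}$.
\end{lemma}

\begin{proof}
We may assume $\ip{z}{v}\leq-A$. Let $s$ maximize $\ip{z}{P_sv}$, and put $v_1=P_sv$, $v_2=v-v_1$. Then $\ip{z}{P_tv_2}\leq0$ for all $t$, and $\ip{z}{v_2}\leq-A$. For $f=(v+v_1)/2$ the parallelogram identity gives
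\[
W_t(f)=\tfrac12W_t(v)+\tfrac12W_t(v_1)-\tfrac14W_t(v_2)\leq1-\tfrac14W_t(v_2).
\]
By tameness, $p(f)\leq1+\delta p(v_2)/4$. At a time where $W_t(v_2)=p(v_2)$, tameness now yields
\[
-\delta\big(1+\delta p(v_2)/4\big)\leq W_t(f)\leq1-p(v_2)/4 .
\]
Thus $p(v_2)\leq4/(1-\delta)\leq8$, and $\sqrt{E/8}\,v_2$ is the required input.
\end{proof}

Let $\xi$ be a standard Gaussian vector in $\Real^N$. To an $N$-tuple $U$ we associate the random input $g_U=\sum_i\xi_iu^i$. Note that $\Ex\|g_U\|^2=\|U\|^2$ and $\Ex W_t(g_U)=W_t(U)$.

\begin{lemma}\label{lem:gauss}
If $J$ is tame and $U\in\Ltwo(J)$ is an $N$-tuple, then
\[
\epsilon\|U\|^2\leq\Ex p(g_U)\leq Dp(U),\qquad W(U)\geq-p(U).
\]
\end{lemma}

\begin{proof}
Write $g=g_U$. The first inequality follows from $\epsilon_1\geq\epsilon$. Also $\Ex p(g)\leq\|U\|^2$ is finite. We use Gaussian hypercontractivity \cite[Chapter 5]{Jan}: a polynomial $f$ of degree at most two in $\xi$ satisfies $(\Ex|f|^q)^{1/q}\leq(q-1)(\Ex f^2)^{1/2}$ for $q\geq2$. The case $q=4$ and H\"older's inequality give $(\Ex f^2)^{1/2}\leq9\,\Ex|f|$. With $\sigma=\sup_t\Ex|W_t(g)|$, we claim that
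\begin{equation}\label{eq:max}
\Ex p(g)\leq400L\sigma .
\end{equation}

First, $W_t(g)=\xi^TQ_t\xi$ with $Q_t$ symmetric, and its variance is $2\operatorname{tr}Q_t^2$. Hence $\|Q_t\|\leq9\sigma$ and $\Ex p(g)\leq9N\sigma$.

Second, let $n=\lceil48\epsilon^{-4}\rceil$ and divide $[0,\infty)$ into $n$ intervals $[t_k,t_{k+1})$, each carrying the fraction $1/n$ of $\|U\|^2$. Let $g_k$ be the restriction of $g$ to the $k$th one. On that interval $|W_t(g)-W_{t_k}(g)|\leq\|g_k\|\|g\|$. Since $g_k$ is Gaussian, $\Ex\|g_k\|^4\leq3\|U\|^4/n^2$, and so
\[
\Ex\big(\max_k\|g_k\|\,\|g\|\big)\leq(3/n)^{1/4}\|U\|^2\leq\tfrac12\epsilon\|U\|^2\leq\tfrac12\Ex p(g).
\]
Taking $q=\log n\leq8\ell$, we also have $\Ex\max_k|W_{t_k}(g)|\leq9qn^{1/q}\sigma\leq200\ell\sigma$. Therefore $\Ex p(g)\leq400\ell\sigma$, and \eqref{eq:max} is proved.

Tameness gives $|W_t(g)|\leq W_t(g)+2\delta p(g)$, so $\sigma\leq p(U)+2\delta\,\Ex p(g)$. Substitution in \eqref{eq:max} yields $\Ex p(g)\leq\frac12Dp(U)+\frac12\Ex p(g)$, which is the second inequality. Finally, $W(U)=\Ex W(g)\geq-\delta Dp(U)\geq-p(U)$.
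\end{proof}

\begin{lemma}\label{lem:cross}
Let $J,J'$ be disjoint tame intervals with $J$ before $J'$, and let $H$ be the smallest interval containing both. For $N$-tuples $U\in\Ltwo(J)$ and $V\in\Ltwo(J')$,
\[
|\ip{\Sigma U}{V}|\leq2R(H)^{400D}\sqrt{p(U)p(V)} .
\]
\end{lemma}

\begin{proof}
Write $R=R(H)$. Let $a$ be the supremum of $|\ip{\Sigma v}{v'}|$ over single inputs $v\in\Ltwo(J)$, $v'\in\Ltwo(J')$ with $p(v),p(v')\leq1$. We first show that $a\leq256R^2$.

Suppose that such a pair has $|\ip{\Sigma v}{v'}|=A^2$ with $A\geq1$, and fix $z$. If $|\ip{z}{P_tv}|\geq A$ for some $t$, then Lemma~\ref{lem:harvest} on $J$ leads from $(1,z)$ to a level of at least $A/\sqrt8$. Otherwise, both inputs $\pm v/(4A)$ keep the level above $1/2$. For one of the signs, $z'=z\pm\Sigma v/(4A)$ satisfies $|\ip{z'}{v'}|\geq A/4$. Use this input on $J$, followed by the input of Lemma~\ref{lem:harvest} for $z'$ on $J'$. By \eqref{eq:concat} the final level is at least $A/16$. Thus $R\geq A/16$, as required.

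By Lemma~\ref{lem:gauss}, $p$ is positive on nonzero tuples supported in a tame interval. We may therefore assume that $p(U)=p(V)=1$ and $\ip{\Sigma U}{V}=-\kappa$ with $\kappa>2$. For all $t$,
\[
|\ip{\Sigma g_U}{P_tg_V}|\leq\tfrac12a\big(p(g_U)+p(g_V)\big).
\]
Hence Lemma~\ref{lem:gauss} and \eqref{eq:concat} give, for $g=g_U+g_V$,
\[
\kappa\leq aD,\qquad\Ex p(g)\leq(2+a)D,\qquad\Ex W(g)\leq2-\kappa .
\]
Put $\lambda=(\kappa-2)/((2+a)D)\in(0,1)$. Then $\Ex(W(g)+\lambda p(g))\leq0$, and $g\neq0$ almost surely. Applying Lemma~\ref{lem:growth}(b) to a suitable realization gives $R\geq1+\lambda/3$. Consequently
\[
\kappa\leq2+774DR^2(R-1)\leq2R^2\big(1+387D(R-1)\big)\leq2R^{400D},
\]
by Bernoulli's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $J_1,\dots,J_m$, with $m\leq CL\ell$, be the partition of Lemma~\ref{lem:growth}(c) in chronological order. For $i<j$ put $H_{ij}=J_i\cup\dots\cup J_j$ and $\kappa_{ij}=2R(H_{ij})^{400D}$. Take an $N$-tuple $U$ with $p(U)\leq1$, let $U_j$ be its restriction to $J_j$, and set
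\[
s_j=\sqrt{p(U_j)},\qquad h_j=\sum_{i<j}\kappa_{ij}s_i,\qquad r_j=s_j+h_j .
\]
Expand the inequality $W_t(U)\leq1$ by \eqref{eq:concat} and take the supremum over $t\in J_j$. Lemmas~\ref{lem:gauss} and \ref{lem:cross} give
\[
s_j^2\leq1+h_js_j+\sum_{k<j}(s_k^2+h_ks_k).
\]
Hence $s_j\leq h_j+1+\sum_{k<j}r_k$, and therefore
\[
r_j\leq1+3\sum_{i<j}\kappa_{ij}r_i .
\]
On iterating, $\sum_jr_j$ is at most the sum of $\prod_{i=1}^k3\kappa_{j_{i-1}j_i}$ over all chains $j_0<\dots<j_k$ with $k\geq0$. There are fewer than $2^m$ chains. Within one chain, the intervals $H_{j_{i-1}j_i}$ with $i$ even are disjoint, and so are those with $i$ odd. By Lemma~\ref{lem:growth}(a),
\[
\sum_jr_j\leq12^m(1+1/\epsilon)^{800D}\leq\exp(CL\ell).
\]
Lemma~\ref{lem:gauss} now gives $\|U\|^2\leq(D/\epsilon)\sum_js_j^2\leq\exp(CL\ell)$.
\end{proof}

All our sharpness results use the next construction. It is a system from which $d$ copies can extract nearly $d$ times as much energy as one copy, for the same peak supply.

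\begin{prop}\label{prop:block}
Let $d\geq1$ and $0<\alpha\leq1/8$. There are an integer $n\leq(3/\alpha)^d$ and a scalar causal linear system $B$ on $[0,2n)$, with a finite-dimensional state space realization and $\|B\|\leq9n$, that has the following properties. Here $\eta=\alpha^3/(4nd)$, and $W^B,p^B$ denote the supplied energy and its peak for $B$.
\begin{enumerate}
\item[(a)] For every $N$ and every $N$-tuple $U$,
\[
\|U\|^2\leq\frac{4n}{\eta}\,p^B(U),\qquad-W^B(U)\leq\frac{\eta N}{1-4\alpha}\,p^B(U).
\]
\item[(b)] There is a $d$-tuple $U^*$ with $\|U^*\|^2=2n$, $W^B(U^*)=-\eta d$ and $p^B(U^*)\leq1+\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\theta_1,\dots,\theta_n$ be an $\alpha$-net of the unit sphere of $\Real^d$. By the usual volume bound we can take $n\leq(3/\alpha)^d$. Let $\varphi_k$ equal $1$ on $[2k-2,2k-1)$, $-1$ on $[2k-1,2k)$, and $0$ elsewhere. For $x\in\Real^d$ put $Fx=\sum_k(\theta_k^Tx)\varphi_k$, so that $|x|^2\leq\|Fx\|^2\leq2n|x|^2$. Decompose an input as $u=Fx+r$ with $r$ orthogonal to the range of $F$, and define
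\[
Q(u)=\sum_{k=1}^n\Big(\int_{2k-2}^{2k}u\Big)^2+\zeta\|r\|^2-\eta|x|^2,\qquad\zeta=\frac{\alpha}{2n}.
\]
The form $Q(u)-\zeta\|u\|^2$ has norm at most $2$ and depends only on the integrals of $u$ over the $2n$ unit intervals. It therefore has a symmetric kernel $\chi$ that is constant on unit squares, with $|\chi|\leq2$. Set
\[
(Bu)(t)=\zeta u(t)+2\int_0^t\chi(t,s)u(s)\,ds .
\]
Then $W_t^B(u)=Q(P_tu)$ and $\|B\|\leq9n$, and $B$ is realized by $2n$ integrators with piecewise constant coefficients.

(a) Write $U=FX+r$, where $X\in\Real^{d\times N}$ has operator norm $\|X\|$ and Frobenius norm $|X|$. If $\zeta\|r\|^2\geq2\eta|X|^2$, then $W^B(U)\geq\zeta\|r\|^2/2$ and $\|U\|^2\leq(2n\zeta/\eta)\|r\|^2$, and both claims follow.

Otherwise $\|r\|^2\leq\alpha^2|X|^2/d\leq\alpha^2\|X\|^2$, and so $\|U\|^2\leq3nd\|X\|^2$. Choose $k$ with $|X^T\theta_k|\geq(1-\alpha)\|X\|$. Truncation at $t=2k-1$ gives
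\begin{align*}
p^B(U)&\geq\Big|\int_{2k-2}^{2k-1}U\Big|^2-\eta\|U\|^2\\
&\geq\big((1-2\alpha)^2-\tfrac34\alpha^3\big)\|X\|^2\geq(1-4\alpha)\|X\|^2 .
\end{align*}
Both claims follow, because $6nd\leq4n/\eta$ and $-W^B(U)\leq\eta|X|^2\leq\eta N\|X\|^2$.

(b) Take $U^*=FX$ with $X$ the $d\times d$ identity. The two equalities are immediate. For $P_tU^*$, at most one of the intervals $[2k-2,2k)$ contributes to the first sum in $Q$, and it contributes at most $|\theta_k|^2=1$. The second term is at most $\zeta\|U^*\|^2=\alpha$.
\end{proof}

\section{Weighted passivity as a necessary condition for stable interaction}

We begin with the loop that has both exogenous inputs.

\begin{thm}\label{thm:copies}
There are universal constants $c,C,\gamma_0>0$ such that the following hold for every $N\geq1$.
\begin{enumerate}
\item[(a)] If a plant satisfies $\gamma_1(\Sigma)\leq\gamma$, where $\gamma\geq3$, then
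\[
\gamma_N(\Sigma)\leq\gamma^{\,C\min\{N,\,\log\gamma\}} .
\]
\item[(b)] For every $\gamma\geq\gamma_0$ there is a scalar plant with a finite-dimensional state space realization such that $\gamma_1(\Sigma)\leq\gamma$ and
\[
\gamma_N(\Sigma)\geq\gamma^{\,c\min\{N,\,\log\gamma\}} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lem:gain}, the plant $\Sigma/\gamma$ satisfies the assumptions of Proposition~\ref{prop:main} with $\epsilon=1/(3\gamma^3)$. Hence
\begin{equation}\label{eq:lower}
\epsilon_N(\Sigma)\geq\gamma^{-C\min\{N,\,\log\gamma\}},
\end{equation}
and a second application of Lemma~\ref{lem:gain} gives the claim.

(b) Take $B$ from Proposition~\ref{prop:block} with $\alpha=1/8$. The integers $d$ and $k$ will be chosen below. Let $\Sigma$ act as $B$, started from rest, on each of the stages $[2nj,2n(j+1))$, $0\leq j<k$, and as the identity afterwards.

Consider one copy and an input with $p(u)\leq1$. Let $u_j$ be its part in stage $j$, shifted to start at time zero, and let $E_j=1-W_{2nj}(u)$. Then $p^B(u_j)\leq E_j$. By Proposition~\ref{prop:block}(a), $\|u_j\|^2\leq4nE_j/\eta$ and $E_{j+1}\leq(1+2\eta)E_j$. The part of $u$ after the last stage has squared norm at most $E_k$. Thus $\|u\|^2\leq(1+2n/\eta^2)\exp(2\eta k)$. Since $n\leq24^d$ and $1/\eta=2048nd$, Lemma~\ref{lem:gain} gives
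\[
\gamma_1\leq\exp(C_1d+2\eta k)
\]
for a universal constant $C_1$.

Next consider $d$ copies. Put $\Lambda=1+\eta d/2$, and let $U$ equal $\Lambda^{j/2}U^*$ in stage $j$ and zero after the last stage. By induction, $2-W_t(U)$ equals $2\Lambda^j$ at the start of stage $j$, and it stays positive during that stage. So $p(U)\leq2$, whereas $\|U\|^2\geq\Lambda^k\geq\exp(\eta dk/4)$.

Choose $d=\min\{N,\lfloor\log\gamma/(2C_1)\rfloor\}$ and $k=\lfloor\log\gamma/(4\eta)\rfloor$. For large $\gamma$ we have $d\geq1$ and $k\geq\log\gamma/(8\eta)$. Then $\gamma_1\leq\gamma$ and
\begin{equation}\label{eq:upper}
\epsilon_N\leq\epsilon_d\leq2\gamma^{-d/32}.
\end{equation}
Lemma~\ref{lem:gain} completes the proof.
\end{proof}

The bound in (a) stops growing with $N$. This is what produces a passivity certificate from a hypothesis on a single copy, and it gives our first converse passivity theorem.

\begin{thm}\label{thm:weight}
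For a plant $\Sigma$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma_1(\Sigma)<\infty$;
\item[(ii)] $\sup_N\gamma_N(\Sigma)<\infty$;
\item[(iii)] there is a weight $w\leq1$ for which $w\Sigma$ is strictly passive, that is, for some $\nu>0$,
\begin{equation}\label{eq:wsp}
\ip{u}{w\Sigma u}\geq\nu\|u\|^2\qquad\text{for all }u\in\Ltwo .
\end{equation}
\end{enumerate}
The largest achievable $\nu$ is $\inf_N\epsilon_N(\Sigma)$. If $\gamma_1\leq\gamma$ with $\gamma\geq3$, it is at least $\gamma^{-C\log\gamma}$. For every sufficiently large $\gamma$ there is a plant with $\gamma_1\leq\gamma$ for which it is at most $\gamma^{-c\log\gamma}$.
\end{thm}

\begin{proof}
Summing \eqref{eq:wsp} over the copies and using \eqref{eq:fubini} gives $p(U)\geq\nu\|U\|^2$ for every tuple. Thus $\nu\leq\inf_N\epsilon_N$, and (iii) implies (ii) by Lemma~\ref{lem:gain}. Clearly (ii) implies (i).

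Assume (i), and put $\nu=\inf_N\epsilon_N$. By \eqref{eq:lower}, $\nu\geq\gamma^{-C\log\gamma}$. The pairs $(\nu\|U\|^2,\,U^T\Sigma U)$, with $U$ ranging over tuples of all lengths, form a convex cone, since juxtaposing two tuples adds the corresponding pairs. Lemma~\ref{lem:sep} gives \eqref{eq:wsp}. The last assertion is \eqref{eq:upper} with $N$ large.
\end{proof}

For time-invariant $\Sigma$, shifting $u$ to the right in \eqref{eq:wsp} and passing to the limit gives $w(\infty)\ip{u}{\Sigma u}\geq\nu\|u\|^2$. We then recover the conclusion of \cite{KS} that $\Sigma$ itself is strictly passive.

We turn to the loop with $e_2=0$. Here not even the qualitative equivalence of (i) and (ii) survives.

\begin{thm}\label{thm:hier}
For every $N\geq1$ there is a scalar plant with finite memory such that
\[
\gamma_N^\circ(\Sigma)<\infty,\qquad\gamma_{N+1}^\circ(\Sigma)=\infty .
\]
Moreover, there is a spring \eqref{eq:spring} with locally bounded $b$ whose loop with $N+1$ copies responds to $e_2=0$ and some $e_1\in\Ltwo([0,1))$ with exponentially growing $\|P_Ty_1\|$.
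\end{thm}

\begin{proof}
Take $B$ from Proposition~\ref{prop:block} with $d=N+1$ and $\alpha=1/(10N)$. Since $\alpha(5N+4)<1$, we can choose $\rho$ and $\Lambda$ with
\[
\Lambda_-:=1+\frac{\eta N}{1-4\alpha}<\rho<\Lambda<1+\frac{\eta d}{1+\alpha}.
\]
Let $\Sigma$ be the identity on $[0,1)$. On stage $j\geq0$, which is now the interval $[1+2nj,1+2n(j+1))$, let it act as $\rho^{-j}B$ started from rest.

Let $U$ be an $N$-tuple with stage parts $U_j$, and put $E_j=p(U)-W_{1+2nj}(U)$. Then $E_0\leq p(U)$ and $\rho^{-j}p^B(U_j)\leq E_j$. Proposition~\ref{prop:block}(a) gives $E_{j+1}\leq\Lambda_-E_j$ and
\[
\|\rho^{-j}BU_j\|^2\leq\frac{4n\|B\|^2}{\eta}\,\rho^{-j}E_j\leq\frac{4n\|B\|^2}{\eta}\Big(\frac{\Lambda_-}{\rho}\Big)^jp(U).
\]
Also $\|P_1\Sigma U\|^2=W_1(U)\leq p(U)$. Summing, $\|\Sigma U\|^2\leq Mp(U)$ with $M$ independent of $U$. In the loop with $e_2=0$, passivity of $K$ gives $W_t(u_1)\leq\ip{P_te_1}{y_1}$. Hence
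\[
\|P_Ty_1\|^2\leq Mp(P_Tu_1)\leq M\|P_Te_1\|\|P_Ty_1\|,
\]
and $\gamma_N^\circ\leq M$.

Now take $d=N+1$ copies. On $[0,1)$ let $b$ be a constant unit vector and let $e_1=(1+t)b$. Then $u_1=y_1=b$ and $x(1)=1$. For $t\geq1$ put $e_1=0$, and in stage $j$ prescribe
\[
u_1=-y_2=a(\rho\Lambda)^{j/2}U^*,\qquad a^2=\frac{\Lambda-1}{2\eta d}.
\]
By induction, the spring energy $\frac12-\int_1^tu_1^Ty_1$ equals $\Lambda^j/2$ at the start of stage $j$. During the stage it falls below this value by at most $a^2(1+\alpha)\Lambda^j<\Lambda^j/2$. So \eqref{eq:interp} provides a locally bounded $b$ that realizes these signals. The output in stage $j$ is $a(\Lambda/\rho)^{j/2}BU^*$, where $BU^*\neq0$ because $W^B(U^*)<0$. It therefore grows exponentially.

Finally, replacing $b$ by $P_Tb$ gives a passive environment of finite gain with the same solution on $[0,T]$. Letting $T\to\infty$ shows that $\gamma_{N+1}^\circ=\infty$.
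\end{proof}

The gain of this plant decays with time, and the destabilizing spring becomes ever stiffer. Also $\gamma_1=\infty$, by Theorem~\ref{thm:copies}. The point is that no fixed number of copies suffices to test the loop with $e_2=0$. Testing all numbers of copies does lead to a converse theorem, with no loss in the constant.

\begin{thm}\label{thm:all}
Let $\Sigma$ be a plant with $P_t\Sigma\neq0$ for all $t>0$, and let $0<\gamma<\infty$. Then $\gamma_N^\circ(\Sigma)\leq\gamma$ for all $N$ if and only if there is a weight $w$, possibly unbounded near zero, such that $w\Sigma$ has finite gain and
\begin{equation}\label{eq:wosp}
\|\Sigma u\|^2+\|w\Sigma u\|^2\leq2\gamma\ip{u}{w\Sigma u}\qquad\text{for all }u\in\Ltwo .
\end{equation}
\end{thm}

For $w=1$, inequality \eqref{eq:wosp} is output strict passivity with index $1/\gamma$.

\begin{proof}
For {\it sufficiency}, consider a solution with $e_2=0$. Passivity of $K$ and \eqref{eq:fubini} give $\ip{P_T(e_1-u_1)}{\min\{w,k\}y_1}\geq0$ for all $k>0$. Let $k\to\infty$ and apply \eqref{eq:wosp} to each component of $P_Tu_1$. This gives
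\[
\|P_Ty_1\|^2+\|P_Twy_1\|^2\leq2\gamma\ip{P_Te_1}{wy_1}\leq\gamma^2\|P_Te_1\|^2+\|P_Twy_1\|^2 .
\]

For {\it necessity}, fix $h>0$ and choose $u_0\in\Ltwo([0,h))$ such that $y_0=\Sigma u_0$ satisfies $\|P_hy_0\|=1$. Let $U,e\in\Ltwo([h,\infty))$ be $N$-tuples, put $Y=\Sigma U$, and let $E>\max_t\ip{P_tY}{U-e}$. We use one extra copy to charge the spring. Take $u_1=(U,\sqrt{2E}\,u_0)$, and let $b=(0,y_0)$ on $[0,h)$, so that $x$ increases to $x(h)=\sqrt{2E}$. For $t\geq h$ apply \eqref{eq:interp} with $y_2=(e-U,0)$. Then $b\in\Ltwo$, and the loop equations hold with
\[
e_1=\big(e,\ \sqrt{2E}\,u_0+xP_hy_0\big),\qquad e_2=0 .
\]
From $\gamma_{N+1}^\circ\leq\gamma$ we obtain
\[
\|Y\|^2-\gamma^2\|e\|^2\leq2\gamma^2(1+\|u_0\|)^2\max_t\ip{P_tY}{U-e}.
\]
This holds for all $N$. As in the proof of Theorem~\ref{thm:weight}, Lemma~\ref{lem:sep} therefore provides a bounded weight $w_h$ with
\[
\|\Sigma u\|^2-\gamma^2\|e\|^2\leq2\gamma\ip{w_h\Sigma u}{u-e}\qquad\text{for }u,e\in\Ltwo([h,\infty)).
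\]
The choice $e=w_h\Sigma u/\gamma$ gives \eqref{eq:wosp} for $w_h$ and $u\in\Ltwo([h,\infty))$. In particular $\|w_h\Sigma u\|\leq2\gamma\|u\|$ for these $u$.

It remains to let $h\to0$. For each $t>0$ there is, by density, an input $u$ vanishing near zero with $P_t\Sigma u\neq0$. For small $h$ we have $w_h(t)\|P_t\Sigma u\|\leq2\gamma\|u\|$. By Helly's selection theorem, $w_h$ thus converges pointwise to a weight $w$ along a sequence $h\to0$. Dominated convergence gives \eqref{eq:wosp} for inputs vanishing near zero. By density and Fatou's lemma $\|w\Sigma\|\leq2\gamma$, and \eqref{eq:wosp} extends to $\Ltwo$ by continuity.
\end{proof}

The weight cannot be omitted from Theorem~\ref{thm:weight} or Theorem~\ref{thm:all}, as the following example shows.

\begin{example}\label{ex}
Let $(\Sigma u)(t)=u(t)+3u(t-1)$ for $1\leq t<2$, and $(\Sigma u)(t)=u(t)$ otherwise. The input equal to $1$ on $[0,1)$, $-1$ on $[1,2)$ and $0$ afterwards has $W(u)=-1$, so $\Sigma$ is not passive. Let $w=1$ before time $1$ and $w=1/9$ afterwards. The identity
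\[
r^2+\tfrac19(s^2+3rs)=\tfrac12r^2+\tfrac1{18}s^2+\tfrac12(r+s/3)^2,
\]
with $r=u(t)$ and $s=u(t+1)$, $0\leq t<1$, gives \eqref{eq:wsp} with $\nu=1/18$. Hence $\gamma_N$ and $\gamma_N^\circ$ are bounded uniformly in $N$. Yet $\Sigma=G+\Delta$ with $G=-4I$ time-invariant and $\Delta=\Sigma+4I$ passive. The loop transformation used in \cite{KS} to remove $\Delta$ exposes $G$ only to some of the passive environments, and so does not force $G$ to be passive.
\end{example}

\section{The small-gain counterpart}

Define $\beta_N(\Sigma)$ in the same way as $\gamma_N(\Sigma)$, with environments of $\Ltwo$-gain at most one in place of passive ones. The classical scattering transformation \cite{DV} carries over the two-input results.

\begin{thm}\label{thm:sg}
A plant satisfies $\beta_1(\Sigma)<\infty$ if and only if there are a weight $w\leq1$ and $\nu>0$ such that
\begin{equation}\label{eq:wsg}
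\int_0^\infty w\,\big(|u|^2-|\Sigma u|^2\big)\geq\nu\|u\|^2\qquad\text{for all }u\in\Ltwo .
\end{equation}
If $\beta_1\leq\beta$ with $\beta\geq3$, then one can take $\nu=\beta^{-C\log\beta}$, and
\[
\beta_N\leq\beta^{\,C\min\{N,\,\log\beta\}}\qquad\text{for all }N.
\]
For every $N$ and every $\beta$ above a universal constant, there is a scalar plant with $\beta_1\leq\beta$ and $\beta_N\geq\beta^{\,c\min\{N,\,\log\beta\}}$.
\end{thm}

\begin{proof}
Suppose that a plant $\Sigma$ satisfies, for some constant $M$,
\begin{equation}\label{eq:homotopy}
\|P_Tu\|\leq M\|P_T(I+\tau\Sigma)u\|\qquad\text{for all }u,\ T\text{ and }0\leq\tau\leq1 .
\end{equation}
By the method of continuity $I+\Sigma$ is invertible on $\Ltwo$, and by \eqref{eq:homotopy} the inverse is causal. The Cayley transform $Z=(I-\Sigma)(I+\Sigma)^{-1}$ is then a plant with $\|Z\|\leq2M+1$, and its own Cayley transform is $\Sigma$. The environments $\tau I$ show that \eqref{eq:homotopy} holds if $\beta_1\leq M$ or $\gamma_1\leq M$. For passive plants it holds with $M=1$.

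The orthogonal involution $\Theta(u,y)=(u+y,u-y)/\sqrt2$ maps the graph of $\Sigma$ onto that of $Z$. If $\Theta(u,\Sigma u)=(v,Zv)$, then pointwise in time
\begin{equation}\label{eq:scatter}
2v^TZv=|u|^2-|\Sigma u|^2 .
\end{equation}
Write the junction equations as $(u_1,y_1)+(y_2,-u_2)=(e_1,-e_2)$ and apply $\Theta$ to each pair. The transformed signals, marked by primes, satisfy the junction equations for $Z$, and
\[
2\ip{P_tu_2'}{y_2'}=\|P_tu_2\|^2-\|P_ty_2\|^2 .
\]
The upper bound in Lemma~\ref{lem:gain} used only that the left side is nonnegative. The lower bound used springs of finite gain, whose Cayley transforms are environments of gain at most one. Moreover, $\Theta$ preserves the norms of $(u_1,y_1)$ and $(e_1,e_2)$, and the norms of $(u_1,y_1)$ and $(u_1,u_2)$ differ by at most that of $e_2$. Therefore
\begin{equation}\label{eq:beta}
(3\epsilon_N(Z))^{-1/2}-2\leq\beta_N(\Sigma)\leq(2+\|Z\|)^2/\epsilon_N(Z)+2 .
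\end{equation}

For {\it necessity}, let $\beta_1\leq\beta$. Then $\|Z\|\leq2\beta+1$, and \eqref{eq:beta} and Lemma~\ref{lem:gain} give $\gamma_1(Z)\leq\beta^C$. The bound on $\beta_N$ follows from \eqref{eq:lower} and \eqref{eq:beta}. Inequality \eqref{eq:wsg} follows from Theorem~\ref{thm:weight} for $Z$, together with \eqref{eq:scatter} and $\|u\|\leq(1+\|Z\|)\|v\|$.

For {\it sufficiency}, testing \eqref{eq:wsg} on inputs that vanish before a given time shows that $w\geq\nu$. Hence $\|u\|_w=\|\sqrt w\,u\|$ is an equivalent norm, in which $\Sigma$ has gain at most $\sqrt{1-\nu}$. By \eqref{eq:fubini}, an environment of gain at most one satisfies $\|P_Ty_2\|_w\leq\|P_Tu_2\|_w$. Thus
\[
(1-\sqrt{1-\nu})\|P_Tu_1\|_w\leq\|P_Te_1\|_w+\|P_Te_2\|_w,
\]
and $\beta_1<\infty$.

For the last assertion, let $Z$ be the plant constructed in Theorem~\ref{thm:copies}(b) for $\gamma=\beta^{1/5}$, and let $\Sigma$ be its Cayley transform. For large $\beta$, \eqref{eq:beta} and Lemma~\ref{lem:gain} give $\beta_1\leq3\gamma^2(2+\gamma)^2+2\leq\beta$. The lower bound on $\beta_N$ follows from \eqref{eq:upper} and \eqref{eq:beta}.
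\end{proof}

\section{Conclusions}

For a linear time-varying system, a bound on the closed-loop gain in all passive environments need not be inherited by several copies. With two exogenous inputs, the worst-case exponent grows linearly in the number of copies and saturates at order $\log\gamma$. The saturation yields converse passivity and small-gain theorems with nonincreasing weights. With one exogenous input, each additional copy can destroy uniform stability. For plants that respond from the start, weighted output strict passivity is exactly what a bound for all numbers of copies requires.

We have not tried to optimize the constants, and the best exponent for a fixed number of copies, even two, remains to be found. The extremal plants have a state dimension that grows with $\gamma$, so better bounds may hold for plants of fixed order. It would also be useful to have sharp bounds for groups of different plants.

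\end{document}
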